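# Near-Optimal Tuning of Robust Regression Models

Claude

*Autonomous unpublished manuscript*

Regularized, robust and robust satisficing least squares models generate the same solutions, so their performance is decided by the rule that picks one of them. We ask whether the data can pick a solution that is nearly as good as the best one in hindsight. For a general convex regularizer, the guarantees known to us leave a remainder that is polynomially larger than $1/S$, where $S$ is the sample size. We reduce this gap to logarithmic factors. We propose *signed cross-validation*, in which a small part of the training data receives random weights of $\pm1$. For any list of convex regularizers, it selects a full-sample solution whose out-of-sample excess loss is within a factor arbitrarily close to one of the best, up to a remainder of order $\mathrm{polylog}(S)/S$. The covariates may have any sub-Gaussian distribution, their number may be proportional to $S$, and the noise need only be conditionally symmetric. For Gaussian noise, a second rule attains a remainder of order $(\log N)/S$ for the in-sample error, on every design with $N$ features. We prove that this order is optimal. We also identify the sharp upper limit of useful relative targets for Gaussian data, which is $1.5$ when $S=3N$.

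*Key words*: regression, regularization, robust satisficing, cross-validation, oracle inequality

## 1. Introduction

A regularized learning model yields a predictor only after its hyper-parameter has been chosen. This parameter can be a penalty, the radius of a Wasserstein ambiguity set (Blanchet et al. 2019), or the target loss of a robust satisficing model (Long et al. 2023). Sim et al. (2021) show that the three descriptions lead to the same solutions when the support is unbounded. Their experiments nonetheless give different results after cross-validation, and they find that targets between $1$ and $1.5$ times the least squares loss work well on many datasets. What remains is to determine how well the best member of the common family can be located.

The robust optimization literature mostly chooses the hyper-parameter so that the training objective bounds the true loss (*e.g.,* Montiel Olea et al. 2022, Wu et al. 2022). Li et al. (2024) give statistical guarantees for robust satisficing. These results do not compare the chosen solution with the best available one.

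Such comparisons, called oracle inequalities, are well understood for estimators that are affine in the responses (Li 1987, Kneip 1994, Dalalyan and Salmon 2012). In particular, tuning Ridge regression costs only $O(1/S)$ in squared error (Bellec and Yang 2020). Less is known for nonlinear estimators. Baraud et al. (2014) allow arbitrary candidates, but charge each for the dimension of an approximating subspace. Bellec and Zhang (2021) analyze selection among Lipschitz estimators by Stein's unbiased risk estimate (SURE), with a worst-case remainder of order $S^{-1/2}$.

The general theory of cross-validation compares estimators trained on subsamples (*e.g.,* Lecué and Mitchell 2012), whereas the solution used in practice is refitted on all the data. For the refitted LASSO, Chetverikov et al. (2021) prove nearly minimax rates under sparsity. Miolane and Montanari (2021) obtain asymptotically optimal tuning for independent Gaussian covariates, in a regime where the error is of constant order. We are not aware of an oracle inequality with a logarithmic remainder for general convex regularizers.

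In this paper, we prove two such inequalities. Theorem 2 concerns the out-of-sample loss and assumes neither Gaussian covariates nor Gaussian noise. Theorem 3 concerns the in-sample error under Gaussian noise and places no condition on the design. Theorem 4 shows that the remainder in Theorem 3 is optimal. Both rules follow one principle: validation should preserve the distribution of the noise that the regularizer is balanced against. Deleting a fraction of the data changes this distribution, and our rules preserve it. Before presenting them, we determine in Theorem 1 where the useful targets lie.

**Notation.** We write $[S]=\{1,\dots,S\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $X\in\mathbb R^{S\times N}$ has rows $x_s^\top$, and $X_I$ consists of the rows indexed by $I$. We set $\|b\|_X=\|Xb\|/\sqrt S$ and $\|b\|_\Sigma=(b^\top\Sigma b)^{1/2}$. The positive constants $c$ and $C$ may change from line to line.

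## 2. Regularization and robust satisficing

Let $y=X\beta^*+\xi$, and let $\psi$ be a closed proper convex function. We consider the regularized problem

$$
\hat\beta_\lambda(y)\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\psi(\beta),\qquad\lambda>0. \tag{1}
$$

We assume that it has a solution for every $y$. This holds if $X$ has full column rank or $\psi$ is coercive.

For the square loss and an unbounded support, the type-2 robust and robust satisficing models of Sim et al. (2021) are

$$
\min_\beta\ \frac{\|y-X\beta\|}{\sqrt S}+r\psi(\beta)
\qquad\text{and}\qquad
\min_\beta\left\{\psi(\beta)\ \middle|\ \frac{\|y-X\beta\|}{\sqrt S}\le T\right\}. \tag{2}
$$

There, $\psi(\beta)$ is a dual norm $\|(\beta,-1)\|_*$, restricted to a convex feasible set. Apart from the extreme values of $r$ and $T$, Lagrangian duality shows that (1) and (2) have the same solutions. In particular, $\hat\beta_\lambda$ solves the robust satisficing model with target

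$$
T_\lambda=\|y-X\hat\beta_\lambda\|/\sqrt S.
$$

A rule that selects $\lambda$ therefore also selects a target.

We record three consequences of the monotonicity of $\partial\psi$. They are standard properties of proximal maps; see Han (2023) for the third in the case of projections. Write $\theta_\lambda(y)=X\hat\beta_\lambda(y)$ and $r_\lambda(y)=y-\theta_\lambda(y)$.

**PROPOSITION 1.** *The following hold.*

1. *The map $\theta_\lambda$ is 1-Lipschitz.*
2. *For fixed $y$ and $\lambda\le\lambda'$,*
$$
\|\theta_\lambda-\theta_{\lambda'}\|^2\le\|r_{\lambda'}\|^2-\|r_\lambda\|^2,\qquad
\|\theta_\lambda-\theta_{\lambda'}\|\le(\lambda'/\lambda-1)\|r_\lambda\|.
$$
3. *For all $\theta,\xi\in\mathbb R^S$ and $\nu\ge1$,*
$$
\|\theta_\lambda(\theta+\xi)-\theta\|\le\|\theta_{\nu\lambda}(\theta+\nu\xi)-\theta\|\le\nu\|\theta_\lambda(\theta+\xi)-\theta\|.
$$

The second part says that solutions with close targets have close fitted values, whatever the regularizer. We will use the target in this way to discretize the family of solutions.

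### Range of useful targets

Let $Z_0$ be the root mean squared training error of ordinary least squares (OLS). We call $T_\lambda/Z_0$ the relative target.

**THEOREM 1.** *Suppose the covariates are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, the noise is independent $\mathcal N(0,\sigma^2)$, and $N/S\to\gamma\in(0,1)$.*

1. *For any sequence of finite convex regularizers and any $a>1/(1-\gamma)$, with probability tending to one, every $\hat\beta_\lambda$ whose out-of-sample loss is at most that of OLS satisfies $T_\lambda/Z_0\le a$.*
2. *For any $a<1/(1-\gamma)$, there is a sequence of instances with norm regularizers in which, with probability tending to one, the best solution has $T_\lambda/Z_0>a$.*

For $S=3N$ the resulting interval is $[1,1.5]$, which is the range reported by Sim et al. (2021) at that sample size. The theorem does not say which target in this range is best. We turn to that question next.

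## 3. Signed cross-validation

We now allow a much larger class of distributions.

**ASSUMPTION 1.** *The pairs $(x_s,\xi_s)$, $s\in[S]$, are independent copies of $(x,\xi)$, and $\Sigma=\mathbb E[xx^\top]\succ0$. For some $L$ and all $b\neq0$,*

$$
\mathbb E\left[\exp\left(\frac{(x^\top b)^2}{L^2\|b\|_\Sigma^2}\right)\right]\le2.
$$

*Moreover, $(x,\xi)$ and $(x,-\xi)$ have the same distribution.*

The coordinates of $x$ may be dependent and may include an intercept. The noise may be discrete and heteroskedastic. The assumption of symmetric noise can be replaced by $(x,\xi)\overset{d}{=}(-x,\xi)$. Indeed, multiplying each observation by an independent sign then restores Assumption 1 and changes none of the estimators below. This covers skewed noise that is independent of symmetric covariates.

Let $\psi_1,\dots,\psi_M$ be closed proper convex functions, fixed before the data are seen. They may represent different penalties, norms or constraints. The candidates are the full-sample solutions

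$$
\hat\beta_j=\arg\min_\beta\ \frac12\sum_{s\in[S]}(y_s-x_s^\top\beta)^2+\psi_j(\beta),\qquad j\in[M].
$$

The out-of-sample excess loss of $\hat\beta_j$ is $\|\hat\beta_j-\beta^*\|_\Sigma^2$.

To see why the candidates are hard to compare, take $\beta^*=0$ and $\psi_j=\lambda\|\cdot\|$. The solution is exactly correct if and only if $\lambda\ge\|X^\top\xi\|$. Removing a fixed fraction of the data moves this threshold, so a candidate can behave very differently on a subsample. A common remedy is to rescale the penalty by the square root of the ratio of sample sizes (*e.g.,* Lei 2020). This matches the covariance of $X^\top\xi$, but in general not its distribution.

We propose the following rule, with an accuracy parameter $\varepsilon$.

1. Fix $V\subset[S]$ whose size $n$ is the power of two in $(\varepsilon^2S/2,\varepsilon^2S]$. Draw independent uniform signs $w_s$ for $s\in V$, and set $w_s=1$ otherwise.
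2. For each $i\in V$ and $j\in[M]$, solve
$$
\hat\beta_j^{\,i}=\arg\min_\beta\ \frac12\sum_{s\ne i}w_s(y_s-x_s^\top\beta)^2+\psi_j(\beta). \tag{3}
$$
3. Choose $\hat\jmath$ to minimize $\sum_{i\in V}(y_i-x_i^\top\hat\beta_j^{\,i})^2$, and return the ordinary full-sample solution $\hat\beta_{\hat\jmath}$.

The rule uses neither $\Sigma$ nor the noise distribution, and it does not rescale the regularizers.

**THEOREM 2.** *Under Assumption 1, there are constants $c,C$, depending only on $L$, with the following property. Let $\delta\in(0,1/2]$, $\varepsilon\in(0,c]$ and $t=\log(MS/\delta)$, and suppose $S\ge C(N+t^2/\varepsilon^4)$. With probability at least $1-\delta$, all the problems (3) are strongly convex, and*

$$
\|\hat\beta_{\hat\jmath}-\beta^*\|_\Sigma
\le(1+C\varepsilon)\min_{j\in[M]}\|\hat\beta_j-\beta^*\|_\Sigma
+C\bar\sigma\,\frac{t\log S}{\varepsilon\sqrt S}, \tag{4}
$$

*where $\bar\sigma=\max_{s\in[S]}|\xi_s|$.*

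The benchmark in (4) is the best candidate for the realized sample. The bound does not depend on $\beta^*$, the conditioning of $\Sigma$, or any property of the regularizers beyond convexity.

For example, suppose the noise is sub-Gaussian with a fixed scale and $M$ is polynomial in $S$. With $\varepsilon=1/\log S$, the ratio of the selected excess loss to the best tends to one whenever the latter is of larger order than $(\log S)^7/S$. The remainder is optimal up to logarithms, since choosing among $M$ fixed predictors already costs order $(\log M)/S$ (Tsybakov 2003).

A grid suffices to compete with a continuum of penalties, and hence with the corresponding radii and targets.

**COROLLARY 1.** *Let $0<\underline\lambda<\overline\lambda$. Take the regularizers $\lambda\psi$, with $\lambda$ on a geometric grid of ratio $1+1/S$ covering $[\underline\lambda,\overline\lambda]$. Then (4) holds with its minimum taken over all $\hat\beta_\lambda$, $\lambda\in[\underline\lambda,\overline\lambda]$, and with $M\le2+2S\log(\overline\lambda/\underline\lambda)$.*

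### Role of the signs

Put $b=\beta-\beta^*$ and $\eta_s=w_s\xi_s$. Up to a constant, the weighted loss is

$$
\sum_s\left(\tfrac12w_s(x_s^\top b)^2-\eta_sx_s^\top b\right). \tag{5}
$$

Its linear term has exactly the same distribution as in the unweighted problem. Only the quadratic term is modified, and this moves a solution by a small multiple of its own error. Thus, the signs nearly preserve the quality of every candidate, however accurate it is.

The signs also separate training from validation. Given $\eta$, the validation noise $\xi_i=w_i\eta_i$ still has a random sign. The fits in (3) depend on these signs only through the quadratic term, and we show that this dependence is weak.

Random signs have a long history in regression. They appear in the wild bootstrap (Wu 1986), in sign-perturbed confidence regions (Csáji et al. 2015), and in wild refitting, which gives upper bounds on the in-sample error (Wainwright 2025). Our proof also adapts the dyadic decomposition of Bousquet et al. (2020) and a concentration argument of Chatterjee (2014).

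## 4. Arbitrary designs

We next consider a deterministic design of rank $d$, with $\xi\sim\mathcal N(0,\sigma^2I_S)$. The number of features may exceed $S$. Let $P$ be the orthogonal projection onto the column space of $X$.

We need a vector $\zeta\sim\mathcal N(0,\sigma^2P)$ that is independent of $Py$. If $\sigma$ is known, we simulate it. If $\sigma$ is unknown and $S\ge2d$, we take $d$ orthonormal coordinates of the OLS residual and map them isometrically onto the column space. Some information of this kind is needed, since noise cannot in general be distinguished from signal when $d=S$.

Let $\Lambda$ be any compact subset of $(0,\infty)$, and put $\nu=\sqrt{1+\varepsilon}$. We choose

$$
\hat\lambda\in\arg\min_{\lambda\in\Lambda}
\left\|\,y-\zeta/\sqrt\varepsilon-X\hat\beta_{\nu\lambda}(y+\sqrt\varepsilon\,\zeta)\right\| \tag{6}
$$

and return $\hat\beta_{\hat\lambda}(y)$.

Splitting Gaussian data into two independent copies is a known device (Nemirovski 2000, Oliveira et al. 2024). By itself, it evaluates an estimator at a higher noise level. By Proposition 1, multiplying the penalty by $\nu$ makes this evaluation accurate, in relative terms, at the original noise level.

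**THEOREM 3.** *There are universal constants $c,C$ such that, for every $X$, $\beta^*$, $\psi$ and $\Lambda$, every $\varepsilon\in[1/d,c]$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$
\|\hat\beta_{\hat\lambda}(y)-\beta^*\|_X
\le(1+C\varepsilon)\min_{\lambda\in\Lambda}\|\hat\beta_\lambda(y)-\beta^*\|_X
+C\sigma\sqrt{\frac{\log(d/\delta)}{\varepsilon S}}.
$$

The bound does not depend on $\Lambda$, which can therefore be an arbitrarily large interval. For LASSO, it requires neither sparsity nor a restricted eigenvalue condition.

### Comparison with SURE

SURE does not satisfy such a bound, even for two candidates. Let $X^\top X=I_N$, $\beta^*=0$ and $\sigma=1$. Compare the zero solution with least squares under the constraint $\|\beta\|_\infty\le h$, where $h=N^{-1/3}$. With $z=X^\top y$, the SURE of the second minus that of the first is

$$
\sum_{k\in[N]}\left(\max\{|z_k|-h,0\}^2-z_k^2+2\cdot\mathbf 1\{|z_k|\le h\}\right).
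$$

The summands are independent. They have mean $(1+o(1))h^2$, variance $(8/\sqrt{2\pi}+o(1))h$ and third absolute moment $O(h)$. By the Berry–Esseen theorem, the sum is negative with limiting probability greater than $1/4$. On this event, SURE incurs a squared error of order $N^{1/3}/S$, although one candidate has no error.

### Price of tuning

The logarithm in Theorem 3 is absent for Ridge regression. For general norms, no estimator can avoid it, even one that may leave the family of solutions.

**THEOREM 4.** *Let $X$ have full column rank $N\ge C$, and let $\sigma>0$ be known. There is a norm $\|\cdot\|_*$ on $\mathbb R^{N+1}$ such that the following holds for $\psi(\beta)=\|(\beta,-1)\|_*$. For every estimator $\tilde\beta$, there is a $\beta^*$ for which, with probability at least $1/4$,*

$$
\inf_{\lambda>0}\|\hat\beta_\lambda-\beta^*\|_X\le\frac{\sigma}{\sqrt S}
\qquad\text{and}\qquad
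\|\tilde\beta-\beta^*\|_X\ge c\sigma\sqrt{\frac{\log N}{S}}.
$$

*The constants are universal.*

Hence, for any fixed leading factor greater than one and any fixed confidence level above $3/4$, the minimax cost in squared error of tuning a robust satisficing regression model has exact order $\sigma^2(\log N)/S$.

## 5. Conclusion

The hyper-parameter of a convex least squares model can be learned at a cost that exceeds the parametric rate only by logarithmic factors. Signed cross-validation achieves this out of sample without Gaussian assumptions. With Gaussian noise, the exact order of the in-sample cost is known for every full-rank design.

Our results are limited to the square loss, and they cover the robust models only when the support is unbounded. Theorem 2 requires a symmetry condition and $S\ge CN$, and we do not claim that its logarithmic factors are sharp. We have not optimized the constants or tested the rules numerically. Classification remains open.

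## A. Proof of Results

Besides the inequalities of Hoeffding and Fano, we use the following standard facts (Hoeffding 1963, Boucheron et al. 2013, Vershynin 2018).

- **(F1)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It differs from its mean by more than $Ka$ with probability at most $2e^{-a^2/2}$.
- **(F2)** (Sudakov–Fernique.) If the increments of one separable centered Gaussian process have no larger variances than those of another, then its expected supremum is no larger.
- **(F3)** (Talagrand.) A convex $K$-Lipschitz function of independent uniform signs differs from its median by more than $Ka$ with probability at most $4e^{-a^2/16}$.
- **(F4)** Under Assumption 1 with $\Sigma=I_N$, for a fixed set $I$ of size $q$, with probability at least $1-2e^{-a}$,
$$
\|X_I^\top X_I-qI_N\|\le C\left(\sqrt{q(N+a)}+N+a\right).
$$
Centering is unnecessary, because multiplying the rows by independent signs leaves this matrix unchanged.
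- **(F5)** The sum of a sample drawn without replacement from numbers in $[0,K]$ exceeds twice its mean plus $CKa$ with probability at most $e^{-a}$.

### Proof of Proposition 1

The optimality condition is $X^\top r_\lambda(y)/\lambda\in\partial\psi(\hat\beta_\lambda(y))$. Monotonicity of $\partial\psi$ gives

$$
\left\langle\frac{r_\lambda(y)}\lambda-\frac{r_{\lambda'}(y')}{\lambda'},\ \theta_\lambda(y)-\theta_{\lambda'}(y')\right\rangle\ge0. \tag{7}
$$

Taking $\lambda=\lambda'$ and applying the Cauchy–Schwarz inequality proves the first part.

For the second part, take $y=y'$ and write $r=r_\lambda$, $r'=r_{\lambda'}$. Then (7) becomes

$$
(\lambda'/\lambda-1)\langle r,r'-r\rangle\ge\|r'-r\|^2.
$$

This gives the second inequality. It also gives $\langle r,r'-r\rangle\ge0$, which is equivalent to the first.

For the third part, let $u=\theta_\lambda(\theta+\xi)-\theta$ and $u'=\theta_{\nu\lambda}(\theta+\nu\xi)-\theta$. The noise cancels in (7), leaving $\langle u'/\nu-u,u-u'\rangle\ge0$. Hence

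$$
\|u'\|^2+\nu\|u\|^2\le(1+\nu)\|u\|\|u'\|,
$$

which says that $\|u\|\le\|u'\|\le\nu\|u\|$. □

### Proof of Theorem 1

Take $\sigma=1$. The squared $\Sigma$-norm error of OLS is distributed as $\chi^2_N/\chi^2_{S-N+1}$, so it converges in probability to $\gamma/(1-\gamma)$. Also, $SZ_0^2\sim\chi^2_{S-N}$.

For the first part, fix $D^2>\gamma/(1-\gamma)$. Let $\beta^\circ$ minimize $\psi$ over the ellipsoid $\{\beta:\|\beta-\beta^*\|_\Sigma\le D\}$. This vector is deterministic. With probability tending to one, every solution that is at least as good as OLS lies in the ellipsoid. Such a solution has $\psi(\hat\beta_\lambda)\ge\psi(\beta^\circ)$, so its optimality implies

$$
T_\lambda^2\le\|y-X\beta^\circ\|^2/S\le1+D^2+o_{\mathbb P}(1).
$$

Divide by $Z_0^2$ and take $D^2$ close to $\gamma/(1-\gamma)$.

For the second part, let $\Sigma=I_N$ and $\beta^*=be_1$, where $0<b^2<\gamma/(1-\gamma)$. Write $\beta=(\beta_1,\beta')$ and $X=(g,G)$, with $g$ the first column. Take $\psi(\beta)=S|\beta_1|+\|\beta'\|$. For large $\lambda$ the solution is zero and has error $|b|$. Any other solution with $\hat\beta_1=0$ has a larger error.

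If $\hat\beta_1\ne0$, the optimality conditions give

$$
\lambda S=|g^\top r_\lambda|\le\|g\|\|y\|=O_{\mathbb P}(S),\qquad \|G^\top r_\lambda\|\le\lambda.
$$

The smallest eigenvalue of $G^\top G$ has order $S$. Thus, with $G^+$ the pseudoinverse, uniformly over these solutions,

$$
\hat\beta'=G^+\xi+(b-\hat\beta_1)G^+g+O_{\mathbb P}(1/S).
$$

Apply the OLS limit above to the responses $\xi$, $g$ and $\xi+g$. It shows that the Gram matrix of $G^+\xi$ and $G^+g$ converges to $\frac\gamma{1-\gamma}I_2$. Therefore $\|\hat\beta'\|^2\ge\gamma/(1-\gamma)-o_{\mathbb P}(1)>b^2$.

The best solution is consequently zero. Its relative target converges to $\sqrt{(1+b^2)/(1-\gamma)}$, which approaches $1/(1-\gamma)$ as $b^2\uparrow\gamma/(1-\gamma)$. □

### Proof of Theorem 2

After a change of variables, we may assume $\Sigma=I_N$ and $\beta^*=0$. Let $\eta_s=w_s\xi_s$. By symmetry, the pairs $(x_s,\eta_s)$ are i.i.d. copies of $(x,\xi)$, and they are independent of $w$.

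We apply concentration bounds at most $CMS\log S$ times. We choose the constants so that each fails with probability at most $e^{-10t}$, which makes the total at most $\delta/8$. Until the last step, we fix a candidate and omit its index.

Set $\Delta=\bar\sigma t/(\varepsilon\sqrt S)$. For nonnegative numbers, write $a\approx a'$ if

$$
|a-a'|\le C\varepsilon\max\{a,a'\}+C\Delta.
$$

For small $\varepsilon$, this implies $a\le(1+C\varepsilon)a'+C\Delta$, and the relation is transitive up to a change of $C$. Note that $t/\sqrt S\le\varepsilon^2$.

*Step 1: Auxiliary solutions.* For $I\subset[S]$ and $B\subset V$, let $v(I,B)$ minimize

$$
\sum_{s\notin I}\left(\tfrac12w_s^B(x_s^\top b)^2-\eta_sx_s^\top b\right)+\psi(b),
$$

where $w_s^B=1$ for $s\in B$ and $w_s^B=w_s$ otherwise. If the quadratic form is not positive definite, set $v(I,B)=0$. This vector is independent of $X_I$. As a function of $(X,\eta,w)$, it does not involve $(w_s)_{s\in B}$. Define

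$$
v=v(\emptyset,\emptyset),\qquad v_i=v(\{i\},\emptyset),\qquad u=v(\emptyset,V).
$$

By (5), $v_i$ is the solution of (3). The vector $u$ is the ordinary full-sample solution with $\eta$ in place of $\xi$.

By (F4), we may assume that

$$
\tfrac34SI_N\preceq X^\top X\preceq\tfrac54SI_N,\qquad
\|X_V\|^2\le S/8,\qquad \max_s\|x_s\|^2\le S/8. \tag{8}
$$

We only use sets $I$ that are subsets of $V$ or singletons. By (8), all the corresponding objectives are $S/4$-strongly convex. If two of them differ by a smooth function $\phi$, their minimizers are therefore within distance $4\|\nabla\phi(b)\|/S$, where $b$ is either minimizer. Since $\|X\|\le2\sqrt S$, for $I'\subset I$ we obtain

$$
\|v(I,B)-v(I',B)\|\le\frac C{\sqrt S}\left(\bar\sigma\sqrt{|I|}+\|X_Iv(I,B)\|\right), \tag{9}
$$

$$
\|v(I,B)-v(I,\emptyset)\|\le\frac C{\sqrt S}\|X_{B\setminus I}\,b\|,
\qquad b\in\{v(I,B),v(I,\emptyset)\}. \tag{10}
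$$

Finally, Assumption 1 gives, with the required probability,

$$
|x_i^\top b|\le C\sqrt t\,\|b\|\qquad\text{for each given } b \text{ independent of } x_i. \tag{11}
$$

*Step 2: Removing one point and changing the curvature.* By (9) and (11),

$$
\|v_i-v\|\le C(\bar\sigma+\sqrt t\|v_i\|)/\sqrt S.
$$

Thus $\|v_i\|\approx\|v\|$ for every $i\in V$.

The same inequality holds for $u_s=v(\{s\},V)$ and $u$, for every $s\in[S]$. Hence $\|u_s\|\le2\|u\|+C\bar\sigma/\sqrt S$, and

$$
|x_s^\top u|\le|x_s^\top u_s|+\|x_s\|\|u-u_s\|\le C(\bar\sigma+\sqrt t\|u\|).
$$

The numbers $(x_s^\top u)^2$, $s\in[S]$, are exchangeable. Given their multiset, those indexed by $V$ form a sample without replacement. By (F5) and (8),

$$
\|X_Vu\|^2\le\frac{2n}S\|Xu\|^2+Ct\max_s(x_s^\top u)^2
\le C\varepsilon^2S\|u\|^2+Ct\bar\sigma^2.
$$

Now (10) yields $\|v\|\approx\|u\|$.

*Step 3: Comparison with the original solution.* We show that $\|u\|\approx\|\hat\beta\|$. This is immediate if $\bar\sigma=0$, so suppose $\bar\sigma>0$.

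Condition on $X$ satisfying (8) and on $(|\xi_s|)_{s\in[S]}$. The signs of $\xi$ are then independent and uniform, and the same is true of the signs of $\eta$. Let $m$ be a conditional median of $\|\hat\beta\|$. Put $R=2m+K\Delta$, with $K$ a large constant. For $h\in\{0,\varepsilon\}$, define

$$
F_h=\max_{\|b\|\le R}\left\{\xi^\top Xb-\tfrac12\|Xb\|^2-\psi(b)-\tfrac{hS}2\|b\|^2\right\},
$$

and let $b_h$ be the maximizer. The ball meets the domain of $\psi$, by the definition of $m$. Convexity gives $\|b_0\|=\min\{\|\hat\beta\|,R\}$, and strong convexity gives $\|b_\varepsilon-b_0\|\le2\varepsilon\|b_0\|$. Moreover,

$$
\|b_\varepsilon\|^2\le\frac{2(F_0-F_\varepsilon)}{\varepsilon S}\le\|b_0\|^2.
$$

The middle expression is thus within $4\varepsilon R^2$ of $\|b_0\|^2$.

Each $F_h$ is a convex, $2\bar\sigma R\sqrt S$-Lipschitz function of the signs. By (F3), with the required probability, $\|b_0\|^2$ lies in a fixed interval of length at most $C\varepsilon R^2+CR\Delta$. This interval has probability greater than $1/2$, so it contains the median $m^2$. Hence

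$$
\left|\|b_0\|^2-m^2\right|\le C\varepsilon R^2+CR\Delta.
$$

For large $K$ and small $\varepsilon$, the right side is at most $R^2/2$. Since $m\le R/2$, we get $\|b_0\|<R$, and so $b_0=\hat\beta$. It follows that

$$
\left|\|\hat\beta\|^2-m^2\right|\le C\varepsilon m^2+C\Delta(m+\Delta).
$$

If $m\ge\Delta$, divide by $m$. Otherwise, both $m$ and $\|\hat\beta\|$ are at most $C\Delta$. In either case $\|\hat\beta\|\approx m$. The same argument applies to $\eta$, with the same $m$. Together with Step 2, this gives

$$
\|\hat\beta\|\approx\|u\|\approx\|v\|\approx\|v_i\|,\qquad i\in V. \tag{12}
$$

*Step 4: The quadratic part of the validation score.* Define

$$
Q^2=\frac1n\sum_{i\in V}(x_i^\top v_i)^2.
$$

Partition $V$ into blocks of size $q$, a power of two in $[t/\varepsilon^2,2t/\varepsilon^2]$. The assumption on $S$ ensures $q\le n$. For a block $I$, let $v_I=v(I,\emptyset)$. This vector is independent of $X_I$, so (F4) in dimension one gives

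$$
\left|\|X_Iv_I\|/\sqrt q-\|v_I\|\right|\le C\varepsilon\|v_I\|.
$$

By (9), both $\|v-v_I\|$ and $\|v_i-v_I\|$, for $i\in I$, are at most $C\sqrt{q/S}\,(\bar\sigma+\|v_I\|)$. In particular, $\|v_I\|\approx\|v\|$.

The difference $v_i-v_I$ is independent of $x_i$. By (11),

$$
|x_i^\top(v_i-v_I)|\le C\sqrt{tq/S}\,(\bar\sigma+\|v_I\|)\le C\Delta+C\varepsilon\|v_I\|.
$$

Hence the root mean square of $x_i^\top v_i$ over each block is $\approx\|v\|$. Averaging the squares over the blocks and using (12), we obtain

$$
Q\approx\|\hat\beta\|,\qquad \bar v:=\max_{i\in V}\|v_i\|\le C(Q+\Delta). \tag{13}
$$

*Step 5: The noise part of the validation score.* Let

$$
\Gamma=\sum_{i\in V}\xi_ix_i^\top v_i=\sum_{i\in V}w_i\eta_ix_i^\top v_i.
$$

Write $n=2^k$. For the analysis only, take a uniformly random ordering $\pi$ of $V$, independent of everything else. For $l=0,\dots,k$, split the ordered set into consecutive blocks of size $2^l$. Let $\mathcal B_l$ be this partition, and let $B_l(i)$ be the block containing $i$. Put

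$$
v_{i,l}=v(\{i\},B_l(i)),\qquad v_{i,k+1}=0,\qquad e_{i,l}=v_{i,l}-v_{i,l+1}.
$$

Since $v_{i,0}=v_i$, we have

$$
\Gamma=\sum_{l=0}^k\ \sum_{B\in\mathcal B_l}\ \sum_{i\in B}w_i\eta_ix_i^\top e_{i,l}.
$$

For $i\in B\in\mathcal B_l$, the vector $e_{i,l}$ does not involve $(w_s)_{s\in B}$, and it is independent of $x_i$. Apply Hoeffding's inequality to the signs in $B$, conditionally on all other variables among $(X,\eta,w,\pi)$. Then apply (11) to each $e_{i,l}$, and the Cauchy–Schwarz inequality to the sum over blocks. This gives

$$
|\Gamma|\le C\bar\sigma t\,A(\pi),\qquad
A(\pi)=\sum_{l=0}^k\left(\frac n{2^l}\sum_{i\in V}\|e_{i,l}\|^2\right)^{1/2}. \tag{14}
$$

We next average $A(\pi)$ over orderings, with $(X,\eta,w)$ fixed and satisfying (8). For $l<k$, comparing both $v_{i,l}$ and $v_{i,l+1}$ with $v_i$ through (10) gives

$$
\|e_{i,l}\|^2\le\frac CS\sum_{s\in B_{l+1}(i)\setminus\{i\}}(x_s^\top v_i)^2.
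$$

The vector $v_i$ does not depend on $\pi$. Each $s\in V\setminus\{i\}$ belongs to $B_{l+1}(i)$ with probability at most $2^{l+1}/n$. Thus, by (8),

$$
\mathbb E_\pi\|e_{i,l}\|^2\le C\,\frac{2^l}n\,\bar v^2.
$$

This also holds for $l=k$, since (10) gives $\|v_{i,k}\|\le C\|v_i\|$. By Jensen's inequality, $\mathbb E_\pi A(\pi)\le C(k+1)\sqrt n\,\bar v$. At least half of the orderings therefore satisfy twice this bound.

The concentration bounds behind (14) fail with total probability at most $\delta/8$, jointly over $(X,\eta,w)$ and $\pi$, and over all candidates. By Markov's inequality, outside an event of probability $\delta/2$ for $(X,\eta,w)$, they hold for at least three quarters of the orderings. For each candidate, some ordering then satisfies both (14) and the bound on $A(\pi)$. Since $\Gamma$ does not depend on the ordering,

$$
\frac{|\Gamma|}n\le C\frac{\bar\sigma t\log S}{\sqrt n}\,\bar v\le C\Delta\log S\,(Q+\Delta). \tag{15}
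$$

*Step 6: Selection.* With probability at least $1-\delta$, (13) and (15) hold for all candidates. The validation score of candidate $j$, divided by $n$, is

$$
\frac1n\sum_{i\in V}\xi_i^2+Q_j^2-\frac{2\Gamma_j}n.
$$

The first term is common to all candidates. Hence, for every $j$,

$$
Q_{\hat\jmath}^2-Q_j^2\le C\Delta\log S\,(Q_{\hat\jmath}+Q_j+\Delta).
$$

This implies $Q_{\hat\jmath}\le Q_j+C\Delta\log S$. Applying (13) to $\hat\jmath$ and to $j$ proves (4). □

### Proof of Corollary 1

For $\lambda\in[\underline\lambda,\overline\lambda]$, let $\lambda'$ be the smallest grid point not below $\lambda$. By Proposition 1 and (8),

$$
\|\hat\beta_{\lambda'}-\hat\beta_\lambda\|_\Sigma\le\frac{C\|r_\lambda\|}{S^{3/2}}
\le\frac CS\left(\bar\sigma+\|\hat\beta_\lambda-\beta^*\|_\Sigma\right).
$$

Since $1/S\le\varepsilon$, this is absorbed by the right side of (4). □

### Proof of Theorem 3

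The fitted values, and the minimizers in (6), depend on $y$ and $\zeta$ only through $Py$ and $\zeta$. We therefore work in the column space, identified with $\mathbb R^d$, and normalize $\sigma=1$. Put $\theta^*=X\beta^*$, $t=\log(d/\delta)$ and

$$
u_\lambda(g)=\theta_\lambda(\theta^*+g)-\theta^*.
$$

We use the elementary bound

$$
\log(1+a^2)\le4\log d+a^2/d^4. \tag{16}
$$

*Step 1: The error concentrates uniformly in $\lambda$.* Let $g$ be standard Gaussian. The function $\tau(\lambda)=\mathbb E\|r_\lambda(\theta^*+g)\|^2$ is finite and nondecreasing. For $k\ge1$, let

$$
\Lambda_k=\{\lambda>0:\ k-1\le\tau(\lambda)<k\}.
$$

In each nonempty cell choose $\lambda_k$, and set $m_k=\mathbb E\|u_{\lambda_k}(g)\|$. Write $m(\lambda)=m_k$ for $\lambda\in\Lambda_k$.

Let $O_k(g)=\sup_{\lambda\in\Lambda_k}\|u_\lambda(g)-u_{\lambda_k}(g)\|$. By Proposition 1, $O_k^2$ is at most the increase of $\|r_\lambda\|^2$ over the cell. Monotone convergence therefore gives $\mathbb E[O_k^2]\le1$. Also, $O_k$ is 2-Lipschitz and $\|u_{\lambda_k}\|$ is 1-Lipschitz.

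Apply (F1) to both functions, with failure probabilities proportional to $\delta/k^2$. With probability at least $1-\delta/4$,

$$
\big|\|u_\lambda(g)\|-m_k\big|\le C\sqrt{t+\log k}\qquad\text{for all } k \text{ and } \lambda\in\Lambda_k.
$$

By the variance bound in (F1), $k\le1+\tau(\lambda_k)\le3+2d+2m_k^2$. Using (16) and $\varepsilon\ge1/d$, we conclude that

$$
\big|\|u_\lambda(g)\|-m(\lambda)\big|\le C\varepsilon\,m(\lambda)+C\sqrt t\qquad\text{for all }\lambda>0. \tag{17}
$$

*Step 2: Validation along the family.* The vectors

$$
\xi'=\xi+\sqrt\varepsilon\,\zeta,\qquad \xi''=\xi-\zeta/\sqrt\varepsilon
$$

are independent Gaussians, with covariances $\nu^2I_d$ and $(1+1/\varepsilon)I_d$. Let $u'_\lambda=\theta_{\nu\lambda}(\theta^*+\xi')-\theta^*$. The rule (6) minimizes $\|\xi''-u'_\lambda\|$.

With probability at least $1-\delta/4$, we have $\|\xi'\|^2\le C(d+t)$. Condition on such a $\xi'$, and let $\lambda_0$ minimize $\|u'_\lambda\|$ over $\Lambda$. Partition $\Lambda$ into cells according to $k-1\le\|\xi'-u'_\lambda\|^2<k$.

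By Proposition 1, the vectors $u'_\lambda$ in one cell have diameter at most one. Moreover, the increments of $\langle g,u'_\lambda\rangle$ are dominated by those of Brownian motion at the times $\|\xi'-u'_\lambda\|^2$. By (F2), the expected oscillation of this process over a cell is at most a constant. Apply (F1) to this oscillation and to one representative of each cell. With conditional probability at least $1-\delta/4$, for every $k$ and every $\lambda$ in cell $k$,

$$
\langle\xi'',u'_\lambda-u'_{\lambda_0}\rangle
\le C\sqrt{\frac{t+\log k}\varepsilon}\left(\|u'_\lambda-u'_{\lambda_0}\|+1\right).
$$

Let $a=\|u'_{\hat\lambda}\|$ and $a_0=\|u'_{\lambda_0}\|$, and let $k$ be the cell of $\hat\lambda$. Optimality of $\hat\lambda$ gives $a^2-a_0^2\le2\langle\xi'',u'_{\hat\lambda}-u'_{\lambda_0}\rangle$. Hence

$$
a\le a_0+C\sqrt{(t+\log k)/\varepsilon}.
$$

Since $k\le1+2\|\xi'\|^2+2a^2$, (16) gives $\log k\le Ct+a^2/d^4$. Also, $d^{-2}\varepsilon^{-1/2}\le\varepsilon$. Rearranging,

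$$
\|u'_{\hat\lambda}\|\le(1+C\varepsilon)\min_{\lambda\in\Lambda}\|u'_\lambda\|+C\sqrt{t/\varepsilon}. \tag{18}
$$

*Step 3: Refitting.* By Proposition 1, for every $\lambda$,

$$
\|u_\lambda(\xi'/\nu)\|\le\|u'_\lambda\|\le\nu\|u_\lambda(\xi'/\nu)\|.
$$

Thus (18) also holds with $u_\lambda(\xi'/\nu)$ in place of $u'_\lambda$. Both $\xi'/\nu$ and $\xi$ are standard Gaussian. Applying (17) to each allows us to replace $u_\lambda(\xi'/\nu)$ by $u_\lambda(\xi)$, simultaneously for all $\lambda$, at the cost of increasing $C$. The total failure probability is at most $\delta$. Dividing by $\sqrt S$ completes the proof. □

### Proof of Theorem 4

By a linear change of variables, assume $X^\top X=I_N$ and $\sigma=1$. Set

$$
m=\lfloor N^{1/6}\rfloor,\qquad b=\tfrac12\sqrt{\log m},\qquad
\kappa=\frac1{3bm^2},\qquad h_j=\frac jm\quad(j\in[m]).
$$

Write $\beta=(a,z)\in\mathbb R^m\times\mathbb R^{N-m}$, and define

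$$
\|(a,z,e)\|_*=\max_{j\in[m]}\left\{(1-h_j^2/2)|e|+h_j\|z\|+h_j\kappa\|a+e\,b\,e_j\|\right\},
$$

where $e\in\mathbb R$ and $e_j$ is the $j$th unit vector. Each term in the maximum is a norm, so this is a norm. We show that, with high probability, the solutions pass within distance one of whichever of the points $\beta^j=(be_j,0)$ generated the data.

Let $\omega\in\mathbb R^{N-m}$ be a unit vector, and consider the point $p_j=(be_j,h_j\omega)$. At $(p_j,-1)$, term $j$ of the maximum equals $1+h_j^2/2$. Term $k\ne j$ equals

$$
1+h_j^2/2-(h_j-h_k)^2/2+\sqrt2\,h_k\kappa b.
$$

This is smaller, because $\sqrt2\,\kappa b<1/(2m^2)$. Therefore

$$
h_j(\kappa g,\omega)\in\partial\psi(p_j)\qquad\text{whenever }\|g\|\le1. \tag{19}
$$

Suppose $\beta^*=\beta^j$, and write $X^\top y=(a_0,z_0)$. For large $N$, with probability at least $3/4$,

$$
\|a_0-be_j\|\le2\sqrt m,\qquad \|z_0\|\ge1+\sqrt N/2.
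$$

Since $12bm^{5/2}\le\sqrt N$ for large $N$, these inequalities imply $\|a_0-be_j\|\le\kappa(\|z_0\|-h_j)$.

Choose $\omega=z_0/\|z_0\|$ and $\lambda=(\|z_0\|-h_j)/h_j$. By (19), $X^\top y-p_j\in\lambda\,\partial\psi(p_j)$. Thus $\hat\beta_\lambda=p_j$, and $\|\hat\beta_\lambda-\beta^*\|=h_j\le1$.

On the other hand, the points $\beta^j$ are at pairwise distance $\sqrt2\,b$. The Kullback–Leibler divergence between any two of the corresponding distributions of $y$ is $b^2=(\log m)/4$. By Fano's inequality, for $m\ge16$, every rule that identifies $j$ errs with probability at least $1/2$ for some $j$. Applying this to the point $\beta^j$ nearest to $\tilde\beta$, we find a $j$ for which

$$
\|\tilde\beta-\beta^j\|\ge b/\sqrt2\ge c\sqrt{\log N}
$$

with probability at least $1/2$. The two events hold together with probability at least $1/4$. Dividing by $\sqrt S$ proves the theorem. □
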